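# Tight Optimistic Estimates for Moment-based Interestingness Measures: A Generic Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Exhaustive subgroup discovery prunes its search with optimistic estimates, and the tight estimate of a subgroup is the best score among its subsets. Algorithms for this estimate have so far been derived for one family of interestingness measures at a time. In this paper, we study all fixed semialgebraic functions of the moments of bounded numerical targets that are smooth above a fixed score level. Moments are taken up to any fixed degree of at least four for one target, or at least two for several. For an open and dense set of these measures, a second-order criterion determines whether the tight estimate above that level is computable in polynomial time or (weakly) NP-hard. For one target, the polynomial side of this dichotomy consists exactly of the measures whose best subsets form a bounded number of blocks in the sorted target values. We also give polynomial-time tight estimates for coverage-weighted convex functions of regression coefficients in fixed dimension, including Cook's distance. For the coverage-weighted excess of the correlation over a reference value in $(-1,1)$, the estimate is polynomial if the reference is nonnegative and NP-hard if it is negative.

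**Keywords** subgroup discovery · exceptional model mining · numerical data · pruning · optimistic estimates · computational complexity

## 1 Introduction

Subgroup discovery searches a dataset for describable subsets in which a target concept behaves unusually (Klösgen 1996; Wrobel 1997). Exhaustive search depends on *optimistic estimates*, which bound the scores of all specializations of a subgroup. The smallest bound that uses only the target values is the *tight* estimate, the best score among all subsets of the subgroup.

Lemmerich et al. (2016) showed that for many measures on a numerical target, a best subset consists of the largest or the smallest values. They called these measures *estimable by ordering*, and showed that variance-based measures lack the property. As future work they named estimates for exceptional model mining, where the target is a model over several attributes. Two questions arise. Which measures have an efficiently computable tight estimate at all? And is ordering one technique among many, or essentially the only one?

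In this paper, we answer both questions for generic smooth semialgebraic functions of moments. We define a local configuration called an *obstruction*. It consists of an instance on the border of a best subset at which the measure is strictly convex neither in the weight nor in the location of the instance. Without an obstruction, the tight estimate is computable in polynomial time. With a strict obstruction, it is NP-hard. These two cases cover an open and dense set of measures, provided that moments of degree four (one target) or two (several targets) are allowed. For a single target, every measure without an obstruction is estimable by ordering with a bounded number of blocks. Thus, unless P = NP, no algorithm handles a generic single-target measure that ordering cannot handle.

The criterion asks for much less than convexity, and it leads to new tractable cases. We obtain polynomial-time tight estimates for regression and correlation models, to our knowledge the first for these classical model classes.

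The scope of the results is as follows. The number of targets and the degree of the moments are fixed. The general theorem concerns bounded targets and scores above a fixed level, and it leaves a nowhere dense set of borderline measures unclassified. Hardness relies on target values of high precision. We classify complexity and report no experiments, and the exponents of the algorithms can be large.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 introduces the class of measures. Section 5 states and proves the dichotomy, Section 6 applies it to specific measures, and Section 7 concludes.

## 2 Related Work

Tight optimistic estimates were formalized by Grosskreutz et al. (2008). Morishita and Sese (2000) obtained estimates from convexity. More generally, a convex function of a fixed number of sums can be maximized over subsets in polynomial time (Onn and Rothblum 2004). Lemmerich et al. (2016) showed that ordering also handles non-convex measures. Boley et al. (2017) extended this to dispersion-corrected measures based on the median, and Kalofolias et al. (2017) to representative subgroups. These works give sufficient conditions for tractability. Our condition is also necessary for generic measures, unless P = NP.

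Exceptional model mining, including correlation and regression models, is due to Leman et al. (2008). Duivesteijn et al. (2012) use Cook's distance and bound it in order to avoid fitting some of the models. Lemmerich et al. (2012) evaluate such models in FP-trees by storing sums of monomials, without optimistic estimates.

Related subset problems with a constraint on the size have been studied in other areas. The minimum covariance determinant subset is cut out by an ellipsoid (Bernholt and Fischer 2004), and Harary (2024) conjectures a similar separation for the coefficient of determination. Moitra and Rohatgi (2023) treat the sensitivity of regression coefficients to fractional deletions. Cevallos et al. (2018) prove NP-hardness for maximizing the sum of squared distances in three dimensions. Yang et al. (2026) prove it for unions of regions under the Kullback–Leibler divergence and a support constraint.

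Several of our tools come from earlier work. Influence functions are standard in robust statistics (Hampel 1974). Hwang and Rothblum (1996) use convexity along exchange directions only. Çela et al. (2006) enumerate the local optima of certain quadratic 0-1 problems of fixed rank through an arrangement, an idea that we adopt in Section 5.4. Encoding Subset Sum by a concave square is classical.

## 3 Background

This section introduces the notation and the algebraic facts that we use.

### 3.1 Subgroups and Weightings

Each instance has a rational target vector in a fixed compact box $X\subset\mathbb R^p$ with rational corners and nonempty interior. The dataset has $N$ instances, and $N$ counts towards the input length. We identify a subgroup with the multiset $Q$ of its target vectors. For an interestingness measure $q$, the tight optimistic estimate is
$$oe(Q)=\max_{S\subseteq Q}q(S).$$
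A maximizer is called a *best subset*.

Fix a degree $d\ge1$. Let $\varphi(x)\in\mathbb R^D$ list all monomials in $x$ of degree at most $d$, beginning with the constant $1$. A *weighting* $\nu$ is a nonnegative Borel measure on $X$ of mass at most $1$. Its moment vector is $m(\nu)=\int\varphi\,d\nu$, and the coordinate $m_0$ is its mass. The moment vectors of all weightings form the compact convex set $M=\operatorname{conv}(\{0\}\cup\varphi(X))$.

A subset $S$ corresponds to the weighting $\nu_S$ that gives weight $1/N$ to each of its instances. We write $m(S)=m(\nu_S)$, so that $m_0$ is the coverage. The continuous counterpart of the family of subsets is the compact convex set
$$Z(\nu)=\{m(\nu'):0\le\nu'\le\nu\}.$$

### 3.2 Semialgebraic Computation

A set is *semialgebraic* if it is described by a Boolean combination of polynomial inequalities with rational coefficients. A function is semialgebraic if its graph is. We use the following standard results (Collins 1975; Basu et al. 2006).

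**Fact 1** *Every set defined by a first-order formula over the ordered field of reals is semialgebraic. If it is nonempty, it contains a point with algebraic coordinates. Given rational polynomials of fixed degree in a fixed number of variables, one can list in polynomial time all realizable sign vectors, each with an algebraic sample point. These points can be approximated in time polynomial in the input length and the number of bits required.*

## 4 Moment-based Interestingness Measures

A measure is *moment-based* if $q(S)=\Phi(m(S))$ for a fixed semialgebraic function $\Phi:\mathbb R^D\to\mathbb R$. Reference values, such as the population mean, are constants of $\Phi$. Where a formula is undefined, we set the score to $0$. Exponents are rational throughout.

Many measures are singular at coverage zero, where scores are too low to matter for pruning. We therefore fix a rational *level* $\theta$. The *estimate problem* is to decide, given $Q$, $N$ and a rational $\tau\ge\theta$, whether $oe(Q)\ge\tau$. By Fact 1, it belongs to NP.

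**Definition 1** The measure $\Phi$ is *regular* if, for some $\theta'<\theta$, it is of class $C^3$ on a neighborhood of the closure of $\{m\in M:\Phi(m)>\theta'\}$.

For a regular measure, $\Phi^+=\max(\Phi,\theta')$ is continuous on $M$. The class includes the following measures.

1. *Smooth measures.* Every $\Phi$ that is $C^3$ near $M$ is regular at every level. For a sufficiently low level, the condition $\tau\ge\theta$ is no restriction.
2. *Coverage-weighted measures.* Let $\Phi=m_0^a\Delta$ with $a>0$, where $\Delta$ is bounded on $M$ and smooth near $M\setminus\{0\}$. Then $\Phi$ is regular at every level $\theta>0$. Examples for $\Delta$ are deviations of means, variances, covariances and higher central moments. Replacing $|S|^a$ by $m_0^a$ only rescales the scores.

An *$\varepsilon$-perturbation* of $\Phi$ is a measure $\Phi+g$, where $g$ is $C^3$ on $\mathbb R^D$, and $g$ and its first two derivatives have norm below $\varepsilon$ on $M$. Small perturbations of regular measures are regular. The words *open* and *dense* refer to this notion of closeness.

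## 5 The Complexity of Tight Optimistic Estimates

We first state the criterion and the main theorem. We then prove the two algorithmic parts, the hardness, and the statement on perturbations.

### 5.1 Formal Definitions and Main Result

We begin by generalizing estimability by ordering.

**Definition 2** Let $p=1$. An *alternating sequence* for $S\subseteq Q$ is a sequence of instances with strictly increasing targets that lie alternately inside and outside $S$. The subset has *at most $r$ alternations* if no such sequence has length $r+2$. A measure is *boundedly estimable by ordering* if there is an $r$ such that, for all $N$, every $Q$ with $oe(Q)\ge\theta$ has a best subset with at most $r$ alternations.

Without ties, $r=1$ is the two-pass property of Lemmerich et al. (2016). With $r$ alternations, at most $r+1$ tied values are split by $S$, and membership changes at most $r$ times along the other values. These subsets can therefore be enumerated in time $|Q|^{O(r+1)}$.

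Suppose that $\Phi$ is $C^3$ near $m$, and let $H_m$ be its Hessian. We define the *influence function*, the *weight curvature* and the *location curvature* by
$$\psi_m(x)=\nabla\Phi(m)\cdot\varphi(x),\qquad W_m(z)=H_m(\varphi(z),\varphi(z)),\qquad L_m(z,v)=H_m(\partial_v\varphi(z),\partial_v\varphi(z)).$$
The influence function is a polynomial of degree at most $d$.

**Definition 3** Let $\nu$ be a weighting with $m=m(\nu)$, let $z\in X$, and let $v$ be a unit vector. The triple $(\nu,z,v)$ is an *obstruction* if

- (O1) $\Phi(m)\ge\theta$, and $\Phi(m')\le\Phi(m)$ for all $m'\in Z(\nu)$;
- (O2) $\psi_m(z)=\partial_v\psi_m(z)=0$, and for $p=1$ also $\psi_m''(z)=0$;
- (O3) $W_m(z)\le0$ and $L_m(z,v)\le0$.

It is *strict* if both inequalities in (O3) are strict and

- (S1) $\nu$ consists of finitely many atoms and has mass below $1$, and $z$ and the atoms lie in the interior of $X$;
- (S2) $\Phi(m)>\theta$, $\psi_m>0$ on the atoms, and $\overline\Phi(m')<\Phi(m)$ for all $m'\in Z(\nu)\setminus\{m\}$, where $\overline\Phi$ is the upper semicontinuous envelope of $\Phi$ on $M$;
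- (S3) for $p\ge2$, $\nabla\psi_m(z)\neq0$; for $p=1$, $\nu$ has rational mass and at least $d$ atoms.

For regular measures, $\overline\Phi$ may be replaced by $\Phi$ in (S2), since $\overline\Phi\le\Phi^+$.

Informally, $\nu$ is a large best subset. An instance at $z$ has no influence on the score, and this remains so when it slides in direction $v$. By (O3), curvature pushes neither its weight nor its location to an extreme.

**Theorem 1** *Let $\Phi$ be a regular moment-based measure.*

*(a) If $\Phi$ has no obstruction, its estimate problem is solvable in polynomial time. For $p=1$, it is boundedly estimable by ordering.*

*(b) If $\Phi$ has a strict obstruction, its estimate problem is NP-complete. For $p=1$, it is not boundedly estimable by ordering.*

*(c) Let $d\ge4$ if $p=1$, and $d\ge2$ otherwise. The measures in (a) form an open set. Every other regular measure is a limit of interior points of the set in (b). Hence (a) and (b) cover an open and dense set of the regular measures.*

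Theorem 1 follows from Theorems 2–5 below. It yields a characterization without exceptions if tractability is required to survive small changes of the measure.

**Corollary 1** *Assume P $\ne$ NP and the degree condition in (c). For a regular measure $\Phi$, the following are equivalent:*

1. *$\Phi$ has no obstruction.*
2. *Every sufficiently small perturbation of $\Phi$ has a polynomial-time estimate problem.*
3. *(For $p=1$.) Every sufficiently small perturbation of $\Phi$ is boundedly estimable by ordering.*

### 5.2 Limits of Best Subsets

Both algorithmic results rest on compactness. Every sequence of weightings has a weakly convergent subsequence, and the next lemma describes the limit.

**Lemma 1** *Let $\nu_i\to\nu$ weakly. Then $Z(\nu_i)\to Z(\nu)$ in the Hausdorff distance. Suppose in addition that $\Phi$ is regular and $\nu_i=\nu_{S_i}$, where $S_i$ is a best subset of score at least $\theta$ in a dataset of size $N_i\to\infty$. Then $\nu$ satisfies (O1).*

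*Proof* The support function of $Z(\nu)$ is $u\mapsto\int\max(0,u\cdot\varphi)\,d\nu$. The support functions thus converge pointwise, which gives the first claim.

Continuity of $\Phi^+$ gives $\Phi(m(\nu))\ge\theta$. Any $m'\in Z(\nu)$ is a limit of points $N_i^{-1}\sum_{x\in S_i}t_x\varphi(x)$ with $0\le t_x\le1$. Choose $t$ as a vertex of the polytope of coefficient vectors that represent the same point. Then at most $D$ coefficients are fractional. Rounding them down gives subsets $S_i'\subseteq S_i$ with $m(S_i')\to m'$. Since $q(S_i')\le q(S_i)$, we obtain $\Phi^+(m')\le\Phi(m(\nu))$. □

### 5.3 Ordering-based Bounds for a Single Target

**Theorem 2** *Let $p=1$, and let $\Phi$ be regular without obstruction. There is an $r$ such that every best subset of score at least $\theta$ has at most $r$ alternations. If $\nabla\Phi\ne0$ on $\{m\in M:\Phi(m)\ge\theta\}$, then $r=d$ suffices for all sufficiently large $N$.*

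*Proof* If either claim fails, there are counterexamples $S_i$ with $N_i\to\infty$ and $\nu_{S_i}\to\nu$. Put $m^{(i)}=m(S_i)$, $m=m(\nu)$, $\psi_i=\psi_{m^{(i)}}$ and $\psi=\psi_m$. By Lemma 1, $\nu$ satisfies (O1).

Below, $x,x'$ denote instances inside $S_i$, and $y,y'$ denote instances outside. No deletion, insertion or exchange improves $S_i$, so
$$\Phi(m^{(i)}+e/N_i)\le\Phi(m^{(i)})\quad\text{for } e\in\{-\varphi(x),\ \varphi(y),\ \varphi(y)-\varphi(x)\}.\tag{1}$$
In particular, $\psi_i(x)\ge-O(1/N_i)$ and $\psi_i(y)\le O(1/N_i)$.

Write $f[s,t]=(f(t)-f(s))/(t-s)$, which is a polynomial if $f$ is. Define
$$G_i(s,t)=\int_0^1\nabla\Phi\big(m^{(i)}+\lambda(\varphi(t)-\varphi(s))/N_i\big)\cdot\varphi[s,t]\,d\lambda .$$
The exchange inequality in (1) reads $(y-x)G_i(x,y)\le0$. Moreover, $G_i\to\psi[\cdot,\cdot]$ in $C^1(X^2)$.

For $z\in X$, let $j(z)$ be the order of vanishing of $\psi$ at $z$, with $j(z)=d$ if $\psi\equiv0$. We claim that there is an interval $J$ around $z$ that, for large $i$, contains no alternating sequence of length $j(z)+2$. There are four cases.

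*Case 1: $\psi(z)\ne0$.* By the bounds on $\psi_i$, the instances near $z$ are all inside or all outside.

*Case 2: $\psi(z)=0\ne\psi'(z)$.* Then $G_i$ has a fixed strict sign on $J^2$. Hence all nonzero differences $y-x$ in $J$ have the same sign, which excludes length three.

*Case 3: $\psi(z)=\psi'(z)=0\ne\psi''(z)$.* Both partial derivatives of $G_i$ have the sign of $\psi''(z)$ on $J^2$. A pattern $y<x<y'$ gives $G_i(x,y)\ge0\ge G_i(x,y')$, which is impossible if this sign is positive. A pattern $x<y<x'$ gives $G_i(x,y)\le0\le G_i(x',y)$, which is impossible if it is negative. An alternating sequence of length four contains both patterns.

*Case 4: $\psi(z)=\psi'(z)=\psi''(z)=0$.* As there is no obstruction, $W_m(z)>0$ or $L_m(z,1)>0$. Expand (1) to second order. If $W_m(z)>0$, deletion and insertion give $\psi_i(x)>0>\psi_i(y)$ in $J$. If $L_m(z,1)>0$, exchange gives $\psi_i(x)>\psi_i(y)$ for $x\ne y$ in $J$. Given an alternating sequence of length $j(z)+2$, a suitable constant can therefore be subtracted from $\psi_i$ to obtain a polynomial with $j(z)+1$ sign changes in $J$. For $\psi\equiv0$, this contradicts the degree bound. Otherwise, Rolle's theorem gives a zero of $\psi_i^{(j(z))}$ in $J$. This is impossible for small $J$ and large $i$, because $\psi^{(j(z))}(z)\ne0$.

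Finitely many of these intervals cover $X$. The number of alternations is thus bounded, which proves the first claim.

For the second claim, we have $\psi\not\equiv0$. Choose disjoint closed intervals as above around the zeros of $\psi$. Add their endpoints in the interior of $X$ as auxiliary points, labeled inside or outside by the sign of $\psi$. A first-order expansion shows that (1) extends to these points for large $i$, so the four cases still apply. Insert the auxiliary points into an alternating sequence, which does not decrease its number of label changes. No change occurs between the intervals, and at most $j(z)$ occur in the interval of a zero $z$. The total is at most $\sum_z j(z)\le d$. □

### 5.4 An Algorithm for Several Targets

With several targets there is no single order of the instances. We show that a polynomial number of local orders is enough.

**Theorem 3** *Let $p\ge2$, and let $\Phi$ be regular without obstruction. A best subset can be found in polynomial time whenever $oe(Q)\ge\theta$.*

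*Proof* Fix $N$ and a vector $m$. Call an instance $x$ *undecided* if $\Phi(m\pm\varphi(x)/N)\le\Phi(m)$ for both signs. Write $x\to y$ if
$$\Phi\big(m+(\varphi(y)-\varphi(x))/N\big)>\Phi(m).$$

*Claim.* There are $\delta>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $m$ be the moment vector of a best subset of score at least $\theta$. Then any undecided $x,y$ with $0<|x-y|\le\delta$ satisfy $x\to y$ or $y\to x$.

Suppose not, and take counterexamples $S_i,x_i,y_i$ in which $N_i$ tends to infinity and $|x_i-y_i|$ to zero. After passing to a subsequence, $\nu_{S_i}$ converges to some $\nu$, the points $x_i$ converge to some $z$, and $(y_i-x_i)/|y_i-x_i|$ converges to some $v$. Lemma 1 gives (O1).

Assume that $\Phi(m(S_i)\pm t_ie_i)\le\Phi(m(S_i))$ for both signs, where $t_i>0$ tends to zero and $e_i$ tends to $e$. Taylor's formula then gives
$$\nabla\Phi(m(\nu))\cdot e=0,\qquad H_{m(\nu)}(e,e)\le0 .$$
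Apply this once with $e_i=\varphi(x_i)$ and $t_i=1/N_i$. Apply it again with $e_i=(\varphi(y_i)-\varphi(x_i))/|y_i-x_i|$ and $t_i=|y_i-x_i|/N_i$. The limits are $e=\varphi(z)$ and $e=\partial_v\varphi(z)$. This yields (O2) and (O3), and the contradiction proves the claim.

For $N<N_0$ we test all subsets. Otherwise, partition $X$ into a constant number $R$ of cells of diameter at most $\delta$. Let $S$ be a best subset, and suppose for the moment that $m=m(S)$ is known.

If $\Phi(m+\varphi(x)/N)>\Phi(m)$, then $x\in S$. If $\Phi(m-\varphi(x)/N)>\Phi(m)$, then $x\notin S$. Only the undecided instances remain. The set $S$ is closed under arrows, since $x\in S$, $y\notin S$ and $x\to y$ would give an improving exchange. Among instances with equal targets, add arrows from higher to lower indices. We may assume that $S$ is closed under these as well.

Within one cell, any two undecided instances are now joined by an arrow. The closed subsets of these instances are therefore nested: for closed sets $A,B$, an arrow between $x\in A\setminus B$ and $y\in B\setminus A$ would leave one of the sets. A nonempty closed set is a union of nested reachability sets, so it is the set reachable from one instance. This leaves at most $(|Q|+1)^R$ candidates for $S$.

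The candidates depend on $m$ only through $O(|Q|^2)$ tests of the form $\Phi(m+e)>\Phi(m)$. These are determined by the signs of $O(|Q|^2)$ polynomials of fixed degree in $m\in\mathbb R^D$. By Fact 1, we can list all outcomes in polynomial time. We generate the candidates for each outcome and return the best one. □

### 5.5 Hardness

The next theorem does not require regularity.

**Theorem 4** *If a moment-based measure has a strict obstruction, its estimate problem is NP-complete. For $p=1$, it is not boundedly estimable by ordering.*

*Proof* We reduce from the following problem. Given integers $a_1,\dots,a_n$ and $1\le k\le n$, decide whether some $k$ of them sum to zero. Subset Sum with target $t$ (Garey and Johnson 1979) reduces to it by padding with zeros to fix the cardinality and replacing $a_i$ by $ka_i-t$. Put $A=1+\sum_i|a_i|$.

Let $(\nu,z,v)$ be a strict obstruction with atoms $b_j$, weights $w_j$ and $m=m(\nu)$. For a fixed number of atoms, and a fixed mass if $p=1$, the definition is first-order. By Fact 1, we may assume that all these data are algebraic.

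Choose a small open ball $U$ around $m$ and a rational $\kappa>0$ with the following properties.

- $\Phi$ is $C^3$ near the closure of $U$, and $\Phi>\theta+\kappa$ on $U$.
- For $m'\in U$, we have $\psi_{m'}>0$ near the atoms, and $W_{m'},L_{m'}\le-\kappa$ near $(z,v)$.
- $\Phi\le\Phi(m)-\kappa$ at all points of $M\setminus U$ that are sufficiently close to $Z(\nu)$.

The last property follows from (S2) and compactness. Below we choose, in this order, a small constant $\eta$ and large constants $C,C',C''$. Implied constants depend only on $\Phi$ and the obstruction.

*Step 1: the instances.* Take $N\ge Cn$ of size linear in $n$, with $Nm_0$ integral if $p=1$. Choose integers $n_j=Nw_j+O(n)$ with $\sum_jn_j+k=\lfloor Nm_0\rfloor$. We need points $b_j'$ and a curve $\gamma(t)=z'+tv'+t^2w$, with $(b_j',z',v')$ within $\eta$ of $(b_j,z,v)$ and $w=O(1)$, such that
$$m^\circ=\frac1N\Big(\sum_jn_j\varphi(b_j')+k\varphi(z')\Big)\quad\text{satisfies}\quad\psi_{m^\circ}(\gamma(t))=O(|t|^3).\tag{2}$$

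For $p=1$, take $\gamma(t)=z+t$. The Jacobian of $(m_1,\dots,m_d)$ with respect to $d$ of the atoms is a rescaled Vandermonde matrix. For large $C$, the implicit function theorem gives $b_j'$ with $m^\circ=m$. Then (2) is (O2).

For $p\ge2$, keep $b_j'=b_j$. The function $\psi_m$ changes sign on a short segment through $z$ in the direction of its gradient. For large $C$, so does $z'\mapsto\psi_{m^\circ}(z')$, and we let $z'$ be a zero. Choose $v'$ near $v$ and orthogonal to $\nabla\psi_{m^\circ}(z')$. Choose $w$ parallel to this gradient so that the coefficient of $t^2$ vanishes.

These requirements form a fixed first-order formula with the rational parameters $n_j/N$ and $k/N$. By Fact 1, a solution and the value $\Phi(m^\circ)$ can be computed in polynomial time.

Put $\varepsilon=1/(C'NA^3)$. The subgroup $Q$ consists of $n_j$ copies of each $b_j'$, which we call the *bulk*, and of the $n$ points $\gamma(\varepsilon a_i)$. Since $m_0<1$, we have $|Q|\le N$.

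*Step 2: every best subset contains the bulk.* For small $\eta$ and large $C$, the moment vector of every subset is close to $Z(\nu)$. The moment vector of every subset that contains the bulk is close to $m$, so it lies in $U$ and scores above $\Phi(m)-\kappa$. Hence a best subset has its moment vector in $U$. Adding its missing bulk instances moves this vector along a segment in $U$. The derivative of $\Phi$ along the segment is a positive combination of values $\psi_{m'}(b_j')>0$. Thus no bulk instance is missing.

*Step 3: the remaining choice.* Let $S_I$ consist of the bulk and the points $\gamma(\varepsilon a_i)$ with $i\in I$. Put $h=|I|-k$ and $s=\sum_{i\in I}a_i$. Then
$$u:=N\big(m(S_I)-m^\circ\big)=h\,\varphi(z')+\varepsilon s\,\partial_{v'}\varphi(z')+O(\varepsilon^2A^2).$$
By (2), $\nabla\Phi(m^\circ)\cdot u=O(\varepsilon^3A^3)$. Since $N\varepsilon^3A^3=\varepsilon^2/C'$, Taylor's formula gives
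$$E(I):=N^2\big(q(S_I)-\Phi(m^\circ)\big)=\tfrac12H_{m^\circ}(u,u)+O\big(\varepsilon^2/C'+|u|^3/N\big).$$
If $h\ne0$, then $1\le|h|\le N/C$, and
$$E(I)=h^2\big(\tfrac12W_{m^\circ}(z')+O(1/C+1/C')\big)\le-\kappa/4 .$$
If $h=0$, then
$$E(I)=\tfrac12\varepsilon^2s^2L_{m^\circ}(z',v')+O(\varepsilon^2/C').$$
For large $C'$, it follows that $E(I)\ge-\kappa\varepsilon^2/16$ if $h=s=0$, and $E(I)\le-7\kappa\varepsilon^2/16$ otherwise.

*Step 4: rounding.* Round all targets to rationals within $\varepsilon^2/(C''N^2)$. This takes polynomially many bits, preserves Step 2, and changes each $E(I)$ by at most $\kappa\varepsilon^2/16$. Choose a rational $\tau$ with
$$-5\kappa\varepsilon^2/16\le N^2\big(\tau-\Phi(m^\circ)\big)\le-3\kappa\varepsilon^2/16 .$$
Then $\tau>\theta$, and $oe(Q)\ge\tau$ holds exactly if the given instance has a solution.

Finally, let $p=1$, $n=2k$ and $a_i=k2^i-\sum_{l=1}^k4^l$. The only solution consists of the even indices. Every best subset then has an alternating sequence of length $2k$, and $k$ is arbitrary. □

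*Example 1* Let $X=[-1,1]$, $d=3$, $\theta=0$ and
$$\Phi=m_3-(m_0-\tfrac12)^2-(m_1-\tfrac14)^2 .$$
Let $\nu$ give weight $1/6$ to each of $1/4$, $1/2$ and $3/4$. Both squares vanish at $m=m(\nu)$, and removing weight decreases $m_3$. We have $\psi_m(x)=x^3$ and $W_m(0)=L_m(0,1)=-2$. The estimate problem is thus NP-complete, although there is only one target and $\Phi$ has no critical point.

The hardness is necessarily weak. If the targets lie on a grid of polynomial size, there are only polynomially many moment vectors, and dynamic programming lists them.

### 5.6 Perturbations

**Theorem 5** *The regular measures without obstruction form an open set. Let $d\ge4$ if $p=1$, and $d\ge2$ otherwise. If a regular measure $\Phi$ has an obstruction, there are arbitrarily small rational quadratic polynomials $g$ such that every sufficiently small perturbation of $\Phi+g$ has a strict obstruction.*

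*Proof* Suppose that perturbations tending to $\Phi$ have obstructions. A subsequence of these obstructions converges. Conditions (O2) and (O3) pass to the limit by continuity. Condition (O1) does so by the first part of Lemma 1 and the continuity of $\Phi^+$. This proves the first claim.

For the second claim we may use real coefficients, since the conclusion is open and permits rounding. Let $(\nu,z,v)$ be an obstruction and $m=m(\nu)$. By (O1), $\psi_m\ge0$ on the support of $\nu$. We use Lemma 3 from the appendix, which shows when the last condition in (S2) survives approximation.

*Step 1: strict inequalities.* Define $\lambda\in\mathbb R^D$ by $\lambda\cdot\varphi(x)=|x-z|^2$ for $p\ge2$, and by $\lambda\cdot\varphi(x)=(x-z)^4$ for $p=1$. Add to $\Phi$ a small positive multiple of
$$m'\mapsto1+\lambda\cdot(m'-m)-|m'-m|^2,$$
and call the result $\Phi$ again. Then (O2) still holds, (O3) is strict, and $\Phi(m)>\theta$. Also $\psi_m>0$ on $\operatorname{supp}\nu\setminus\{z\}$. Since $\lambda\cdot(m'-m)\le0$ on $Z(\nu)$, the point $m$ is the unique maximizer on $Z(\nu)$.

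*Step 2: a strict obstruction.* Let $T_i$ contract $X$ towards its center by the factor $1-1/i$, and put $z_i=T_iz$. Choose finitely supported weightings on $T_i(\operatorname{supp}\nu)$ that converge to $\nu$. The polynomial $\psi_m\circ T_i^{-1}$ satisfies (O2) at $(z_i,v)$ and is positive on all atoms other than $z_i$.

Add to it a multiple of $e\cdot(x-z_i)$ with $0\ne e\perp v$ if $p\ge2$, or of $(x-z_i)^3$ if $p=1$. Choose the multiple so that it tends to zero and preserves this positivity, and so that the resulting polynomial $\psi_i$ has $\nabla\psi_i(z_i)\ne0$ or $\psi_i'''(z_i)\ne0$, respectively.

Now $\psi_i$ is positive at points arbitrarily close to $z_i$. Move a possible atom at $z_i$ to such a point, add $d$ atoms of vanishing weight at such points, and scale the mass slightly to a rational number below $1$. We obtain weightings $\nu_i\to\nu$ with $\psi_i>0$ on their atoms.

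Add a linear function to $\Phi$ so that the influence function at $m(\nu_i)$ becomes $\psi_i$. These linear functions tend to zero. For $p=1$, also add quadratic forms in $m'-m(\nu_i)$, tending to zero, that make the matrix
$$\Big(H_{m(\nu_i)}\big(\varphi^{(s)}(z_i),\varphi^{(t)}(z_i)\big)\Big)_{s\in\{0,1\},\ t\in\{2,3\}}\tag{3}$$
nonsingular. This is possible because $\varphi,\varphi',\varphi'',\varphi'''$ are linearly independent at every point. By Lemma 3, $(\nu_i,z_i,v)$ is a strict obstruction of the modified measure for large $i$. Fix such an $i$, and write $\Phi,\nu,z,m$ for the new data.

*Step 3: persistence.* Consider any sequence of perturbations tending to $\Phi$. For $p\ge2$, keep $\nu$. Since $\nabla\psi_m(z)\ne0$, the perturbed influence functions have zeros tending to $z$, with nonzero gradients and with tangent directions tending to $v$.

For $p=1$, put $m(s,t)=m+s\varphi''(z)+t\varphi'''(z)$. This vector has mass $m_0$. For small $s,t$ it is realized by moving $d$ atoms slightly, by the Vandermonde argument in Theorem 4. Consider the map
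$$(s,t,x)\mapsto\big(\psi_{m(s,t)}(x),\ \psi'_{m(s,t)}(x),\ \psi''_{m(s,t)}(x)\big).$$
It vanishes at $(0,0,z)$. Its Jacobian there is block triangular, with the nonsingular blocks (3) and $\psi_m'''(z)$. The perturbed maps converge in $C^1$, so they have zeros tending to $(0,0,z)$.

In both cases, (O2), (S1), (S3) and the strict form of (O3) eventually hold for the perturbed measures. Continuity and Lemma 3 give (S2). □

## 6 Estimates for Specific Measures

We now treat measures of dispersion, regression and correlation. For a weighting with mean $\mu$ and covariance matrix $\Sigma$, write $\zeta=z-\mu$. Adding $tm_0\varphi(z)$ to the moment vector multiplies the mass by $1+t$, while adding $tm_0\partial_v\varphi(z)$ keeps the mass. The covariance matrix becomes, respectively,
$$\frac{\Sigma}{1+t}+\frac{t\,\zeta\zeta^\top}{(1+t)^2}\qquad\text{and}\qquad\Sigma+t(\zeta v^\top+v\zeta^\top)-t^2vv^\top.\tag{4}$$
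Differentiating in $t$ gives $\psi_m$, $W_m$ and $L_m$ up to positive factors, which we indicate by $\propto$.

### 6.1 Variance-based Measures

**Theorem 6** *Let $d=2$, and let $f_0$ be a fixed rational reference value.*

*(a) Let $p=1$, $a>0$ and $\theta>0$. Every regular measure $m_0^af(\mu,\sigma^2)$ has a polynomial-time estimate problem, and two alternations suffice for large $N$.*

*(b) Let $p=2$, $0<a<1$ and $\theta>0$. The covariance measure $m_0^a(\Sigma_{12}-f_0)$ has a polynomial-time estimate problem.*

*(c) Let $p\ge2$, $0<a\le1$ and $f_0>0$. The total variance measure $\Phi=m_0^a(\operatorname{tr}\Sigma-f_0)$ has an NP-complete estimate problem at every level $0\le\theta<\max_M\Phi$.*

*Proof* (a) By homogeneity, $\nabla\Phi(m)\cdot m=a\Phi(m)>0$ whenever $\Phi(m)\ge\theta$. So $\psi_m$ is a nonzero polynomial of degree at most two, and (O2) fails. Theorem 2 applies.

For (b) and (c), write the statistic as $f=\operatorname{tr}(B\Sigma)$ with $B$ symmetric. Put $B(\zeta)=\zeta^\top B\zeta$ and $\Delta=f-f_0$. By (4), $\psi_m(z)\propto B(\zeta)-f+a\Delta$. Under (O2), we have $\zeta^\top Bv=0$ and
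$$W_m(z)\propto a(1-a)\Delta-2B(\zeta),\qquad L_m(z,v)\propto-2B(v).$$

(b) Here $\Delta>0$, so $W_m(z)\le0$ forces $B(\zeta)>0$. The form $B$ has signature $(1,1)$. Hence $B(v)<0$ and $L_m(z,v)>0$, and Theorem 3 applies.

(c) The maximum of $\Phi$ is attained by equal weights on two opposite corners of $X$. Move these atoms slightly inwards and reduce both weights slightly, keeping $\Phi(m)>\theta$. Removing weight reduces the mass and does not increase the variance, and $\psi_m\propto a\Delta>0$ on the atoms. As $\Phi$ is continuous on $M$, (S2) holds. Choose $z$ between the atoms with $|\zeta|^2=f-a\Delta=f_0+(1-a)\Delta$, and choose $v\perp\zeta$. Both curvatures are negative, and Theorem 4 applies. □

Part (a) needs neither monotonicity nor convexity of $f$.

### 6.2 Regression and Correlation Models

These measures are singular on degenerate subsets, so Theorem 3 does not apply. We use an exact discrete counterpart of positive weight curvature instead. It needs no level and no bound on the targets, and the reference values may be part of the input.

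**Lemma 2** *Let $q(S)=|S|^a\Delta(S)$ with $0\le a\le1$. Let $S$ be a best subset of maximum cardinality $k\ge1$, and suppose that $\Delta=\Delta(S)>0$. Suppose that each instance $x$ has numbers $g(x)$ and $\ell(x)\ge1/k$ such that*

1. *if $x\notin S$, then $\Delta(S\cup\{x\})\ge\Delta+g(x)/(1+\ell(x))$ whenever the right side is positive;*
2. *if $x\in S$ and $g(x)<0$, then $\ell(x)<1$ and $\Delta(S\setminus\{x\})\ge\Delta-g(x)/(1-\ell(x))$.*

*Then $S=\{x\in Q:g(x)\ge-a\Delta/k\}$.*

*Proof* We use $(1+t)^a\le1+at$. If $x\notin S$ and $g(x)\ge-a\Delta/k$, then
$$\Delta(S\cup\{x\})\ge\Delta\Big(1-\frac a{k+1}\Big)\ge\Delta\Big(\frac k{k+1}\Big)^a .$$
So $S\cup\{x\}$ is a larger best subset, a contradiction. If $x\in S$ and $g(x)<-a\Delta/k$, then $k\ge2$ and
$$\Delta(S\setminus\{x\})>\Delta\Big(1+\frac a{k-1}\Big)\ge\Delta\Big(\frac k{k-1}\Big)^a .$$
So $S\setminus\{x\}$ has a higher score, again a contradiction. □

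Let $\beta(S)$ be the least squares coefficient vector for the regression of one target on the others, with an intercept. Subsets with a singular design have score $0$.

**Theorem 7** *Let $q(S)=|S|^ah(\beta(S))$, where $0\le a\le1$ and $h$ is finite and convex. If $oe(Q)>0$, some best subset has the form $\{x\in Q:\pi(x)\ge0\}$ for a polynomial $\pi$ of degree at most two. For fixed $p$, the tight estimate is therefore computable in polynomial time, provided that scores can be compared in polynomial time.*

*Proof* Let $S$ be a best subset of maximum cardinality $k$, and let $u$ be a subgradient of $h$ at $\beta=\beta(S)$. For an instance $x$, let $\xi$ be its regressor vector including the constant $1$, and let $r$ be its residual under $\beta$. Put
$$G=\sum_{S}\xi\xi^\top,\qquad\ell(x)=\xi^\top G^{-1}\xi,\qquad g(x)=(u^\top G^{-1}\xi)\,r .$$
The intercept gives $\ell(x)\ge1/k$. For $x\in S$, we have $\ell(x)\le1$, and equality forces $r=0$.

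By the Sherman–Morrison formula, inserting $x$ changes $\beta$ by $G^{-1}\xi r/(1+\ell(x))$. Deleting an instance with $\ell(x)<1$ changes it by $-G^{-1}\xi r/(1-\ell(x))$. The subgradient inequality gives both conditions of Lemma 2, and $g$ has degree at most two. The subsets cut out by such polynomials are listed by Fact 1, applied in the space of coefficients. □

*Example 2* Let $\beta_\emptyset$ and $G_\emptyset$ refer to the whole dataset. Theorem 7 covers the deviation of one slope, $h(\beta)=|\beta_j-\beta_{\emptyset,j}|$. It also covers Cook's distance, which is proportional to $(\beta-\beta_\emptyset)^\top G_\emptyset(\beta-\beta_\emptyset)$. Neither measure is quasiconvex in the moments: two groups with the same slope can have a union with a different slope, and two groups with small Cook's distance can have a union with a large one.

For the correlation coefficient $\rho$ of two targets, the complexity depends on the sign of the reference value.

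**Theorem 8** *Let $\Phi=m_0^a(\rho-\rho_0)$, where $0<a\le1$ and $\rho_0\in(-1,1)$ is rational.*

*(a) If $\rho_0\ge0$, the tight estimate is computable in polynomial time. If it is positive, it is attained by a subset cut out by a quadratic inequality.*

*(b) If $\rho_0<0$, the estimate problem at level $0$ is NP-complete.*

*Proof* (a) Let $S$ be a best subset of positive score and maximum cardinality $k$. Shift and scale the coordinates so that each has mean $0$ and sum of squares $1$ on $S$, and put $\rho=\rho(S)$. For a subset with centered scatter matrix $K$, let $R=2K_{12}/(K_{11}+K_{22})$. Then $R(S)=\rho$. Whenever $R(S')>0$, the correlation of $S'$ is defined and at least $R(S')$. Put
$$g(x)=x_1x_2-\rho|x|^2/2,\qquad\ell(x)=1/k+|x|^2/2 .$$
Inserting $x$ adds $\frac k{k+1}xx^\top$ to $K$, which changes $R$ by $g(x)/(1+\ell(x))$. Deleting $x$ subtracts $\frac k{k-1}xx^\top$. The new trace is nonnegative, so $\ell(x)\le1$. If $\ell(x)=1$, the new matrix is zero, and hence $g(x)=0$. Otherwise $R$ changes by $-g(x)/(1-\ell(x))$. Since $\rho_0\ge0$, any value of $R$ above $\rho_0$ is a lower bound on the correlation. Thus Lemma 2 applies, and we enumerate as in Theorem 7.

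(b) We first construct $\nu$. The distribution with weights $\eta,1-2\eta,\eta$ on $(0,1),(0,0),(1,0)$ has correlation $-\eta/(1-\eta)$, which exceeds $\rho_0/2$ for small $\eta$. Perturb and split its atoms so that they lie on a strictly decreasing curve and are arbitrarily light, keeping the correlation above $\rho_0/2$. Let $\nu_0$ be the result, scaled to mass $1/2$.

Put $\Psi=m_0^{a/2}(\rho-\rho_0)$. The value $\Psi(m(\nu_0))$ is bounded below by a positive constant. If the atoms are light enough, $\overline\Psi$ is smaller than this constant at every $\nu'\le\nu_0$ with at most one atom. At all other $\nu'\le\nu_0$, the function $\Psi$ is smooth. Hence $\Psi$ has a maximizer $\nu\le\nu_0$ with at least two atoms. Its score is positive and all pairs of atoms are discordant, so $\rho_0<\rho<0$.

By maximality, the influence function of $\Psi$ is nonnegative on the atoms of $\nu$. Now $\Phi=m_0^{a/2}\Psi$, and the first factor increases strictly with the mass. This gives (S2) for $\Phi$.

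It remains to find $z$ and $v$. Standardize the coordinates for $\nu$, and put $\Delta=\rho-\rho_0$ and $B(\zeta)=\zeta_1\zeta_2-\rho|\zeta|^2/2$. Along $\Sigma+tE$, the derivatives of the correlation at $t=0$ are
$$\dot\rho=E_{12}-\tfrac\rho2\operatorname{tr}E,\qquad\ddot\rho=-\dot\rho\operatorname{tr}E+\tfrac\rho4(E_{11}-E_{22})^2 .$$
With (4), we obtain $\psi_m(z)\propto a\Delta+B(\zeta)$. Under (O2),
$$W_m(z)\propto a(1-a)\Delta+a\Delta|\zeta|^2+\tfrac\rho4(\zeta_1^2-\zeta_2^2)^2,\qquad L_m(z,v)\propto\rho(\zeta_1v_1-\zeta_2v_2)^2-2B(v).$$

The form $B$ has signature $(1,1)$, so $B(\zeta)=-a\Delta$ is a hyperbola on which $\nabla\psi_m\ne0$. Its tangent directions satisfy $B(v)>0$, which gives $L_m(z,v)<0$. Its asymptotes are not the diagonals, because $B(1,\pm1)=\pm1-\rho\ne0$. Far out on the hyperbola, the negative quartic term therefore dominates, and $W_m(z)<0$. Finally, translate and shrink the configuration into the interior of $X$, which does not affect correlations. This is a strict obstruction, and Theorem 4 applies. □

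### 6.3 Summary

Table 1 collects the results of this section.

**Table 1** Complexity of the tight estimate for measures of the form coverage$^a$ × deviation.

| Deviation | Targets | Conditions | Complexity | Theorem |
|---|---|---|---|---|
| Function of mean and variance | 1 | regular, $a>0$, $\theta>0$ | polynomial | 6(a) |
| Covariance | 2 | $0<a<1$, $\theta>0$ | polynomial | 6(b) |
| Total variance | $\ge2$ | $0<a\le1$, $f_0>0$, $0\le\theta<\max_M\Phi$ | NP-complete | 6(c) |
| Convex function of regression coefficients | fixed | $0\le a\le1$, scores efficiently comparable | polynomial | 7 |
| Correlation minus $\rho_0$ | 2 | $0<a\le1$, $0\le\rho_0<1$ | polynomial | 8(a) |
| Correlation minus $\rho_0$ | 2 | $0<a\le1$, $-1<\rho_0<0$, $\theta=0$ | NP-complete | 8(b) |

## 7 Conclusions

In this paper, we classified the complexity of tight optimistic estimates for an open and dense set of regular moment-based measures, under a mild condition on the degree. The complexity is decided by two curvatures at the instances of zero influence. For a single target, the polynomial side coincides with a bounded form of estimability by ordering. Exact arguments in the same spirit gave polynomial-time estimates for regression models and for correlation with a nonnegative reference value.

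Several questions remain. We have not classified the measures whose obstructions are all non-strict. Under a minimum support constraint our estimates remain valid but need not be tight. Finally, the enumeration algorithms have to be made much faster before they can be run at every node of a search.

## Appendix

The following lemma does not use that the measures are semialgebraic.

**Lemma 3** *Let $\Phi$ be regular and $m=m(\nu)$. Suppose that $\Phi(m)>\theta$ and that $m$ is the unique maximizer of $\Phi$ on $Z(\nu)$. Suppose also that $W_m(z)<0$ and $\psi_m>0$ on $\operatorname{supp}\nu\setminus\{z\}$.*

*Let $\Phi_i$ be perturbations tending to $\Phi$. Let $\nu_i\to\nu$ weakly, with $\operatorname{supp}\nu_i$ eventually contained in every neighborhood of $\operatorname{supp}\nu\cup\{z\}$. Suppose that the influence function $\psi_i$ of $\Phi_i$ at $m(\nu_i)$ is positive on $\operatorname{supp}\nu_i$. Then, for large $i$, $m(\nu_i)$ is the unique maximizer of $\Phi_i$ on $Z(\nu_i)$.*

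*Proof* Otherwise, along a subsequence, there are nonzero weightings $\sigma_i\le\nu_i$ with
$$\Phi_i\big(m(\nu_i)-m(\sigma_i)\big)-\Phi_i\big(m(\nu_i)\big)\ge0.\tag{5}$$
By Lemma 1 and the continuity of $\Phi^+$, every limit point of $m(\nu_i)-m(\sigma_i)$ maximizes $\Phi$ on $Z(\nu)$, and thus equals $m$. Hence the mass $s_i$ of $\sigma_i$ tends to zero. By Taylor's formula, the left side of (5) equals
$$-\int\psi_i\,d\sigma_i+\frac12\iint H_i\big(\varphi(x),\varphi(y)\big)\,d\sigma_i(x)\,d\sigma_i(y),$$
where $H_i$ is the Hessian of $\Phi_i$ at an intermediate point, and $H_i\to H_m$.

Since $W_m(z)<0$, there is an open neighborhood $V$ of $z$ such that the second integrand is negative on $V\times V$ for large $i$. By compactness, there is a $\kappa>0$ with $\psi_i\ge\kappa$ on $\operatorname{supp}\nu_i\setminus V$ for large $i$. The expression is therefore at most
$$-\int_V\psi_i\,d\sigma_i-\big(\kappa-O(s_i)\big)\,\sigma_i(X\setminus V).$$
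This is negative for large $i$, because $\sigma_i\ne0$ and $\psi_i>0$ on its support. That contradicts (5). □
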